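# WHICH MEASURES OF SERIAL DEPENDENCE CAN BE ESTIMATED? A CHARACTERIZATION OF ENTROPY

Claude

*Autonomous unpublished manuscript*

Sample autocorrelations are consistent for every stationary ergodic series with finite positive variance. We determine which divergence measures of serial dependence can be estimated under ergodicity alone. The measures considered are the $f$-divergences between the joint law of a real observation and a set of its lags, finite or infinite, and the product of the two marginal laws. Such a measure can be estimated consistently for every stationary ergodic series if and only if the lag set has a combinatorial property, which we call recurrence, and $f$ obeys three explicit growth conditions. The entire past is recurrent, but no finite lag set is. For a nonrecurrent set, no test separates independence from almost perfect predictability for all ergodic series. Among power divergences only entropy qualifies: the Hellinger and chi-square measures fail for every lag set. Among all $f$-divergences, only entropy has a nonnegative consistent estimator whose upward bias vanishes uniformly over ergodic series. When $f(0)$ is finite, we also give the classification for strongly mixing series with an unknown mixing rate.

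KEYWORDS: Consistency, entropy, ergodicity, $f$-divergence, lag identification, nonlinear time series, serial dependence, strong mixing.

## 1. INTRODUCTION

A NONLINEAR COUNTERPART OF THE CORRELOGRAM has long been sought in time series analysis. Robinson (1991) and Granger and Lin (1994) based theirs on entropy, that is, on the Kullback–Leibler divergence between the joint law of an observation and its lags and the product of the marginal laws. Later work proposed the Hellinger distance and other divergences (Skaug and Tjøstheim (1996), Granger, Maasoumi, and Racine (2004), Fernandes and Néri (2010)). All of these measures vanish only under independence, and all are unchanged by one-to-one transformations of the data. These two properties therefore give no reason to prefer one measure to another.

Hong and White (2005) derived the null distribution of the kernel entropy estimator and argued that it can do for nonlinear series what the sample autocorrelation does for linear ones. Their consistency theorem assumes smooth positive densities and a polynomial mixing rate. They contrasted this with Robinson's work under ergodicity, which accommodates long memory and is the condition under which autocorrelations are consistent. The contrast raises a basic question. Which of these measures can be learned from a single ergodic path, by any method at all?

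We answer this question for every set of lags and every $f$-divergence. The answer has three parts.

First, the lag set must be *recurrent*: every finite collection of its lags, together with lag zero, must have a translate inside the set. The entire past is recurrent, as are the seasonal lags and the past with one lag deleted. A single lag, the first $p$ lags, and the odd lags are not. For a recurrent set, one estimator of the entropy measure is consistent for all stationary ergodic series, with no condition on densities or moments. For a nonrecurrent set, no test can distinguish, for all such series, between independence of the lags and almost perfect predictability from them.

Second, even on a recurrent set, the divergence must grow roughly as entropy does. We give necessary and sufficient conditions. In the power family of Cressie and Read (1984) they leave entropy alone.

Third, if the upward bias of a nonnegative consistent estimator is to vanish uniformly over ergodic series, then entropy is the only possibility among all $f$-divergences.

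We also determine what mixing assumptions add. Table I summarizes the results for the power family with index $\gamma>0$.

**TABLE I.** Power divergence measures that can be estimated consistently ($\gamma=1/2$ is Hellinger, $\gamma=1$ is entropy, $\gamma=2$ is chi-square)

| Class of stationary series | Lag sets | Indices $\gamma>0$ |
|---|---|---|
| Strongly mixing at a known rate | all | all |
| Strongly mixing at an unknown rate | all | $\gamma\le1$ only |
| Ergodic | recurrent only | $\gamma=1$ only |

The closest earlier work lies in ergodic theory and information theory. Adams and Nobel (1998) and Nobel (1999) showed that densities and regression functions cannot be estimated from all ergodic processes. This makes failure at a fixed lag plausible, and our negative results use a diagonal argument of their kind. Yao (2026) proved a related impossibility for testing independence between two binary processes. On the positive side, universal coding estimates the entropy rate relative to a known finite reference measure (Dębowski (2022)). Universal predictors attain the best risk given the entire past (Algoet (1994), Györfi and Lugosi (2002)), and the i.i.d. hypothesis is testable against ergodic alternatives (Ryabko and Astola (2006), Morvai and Weiss (2011)). Young and Dunson (2019) and Khaleghi and Lugosi (2021) estimated entropy and individual mixing coefficients, respectively, under conditions on the mixing rate.

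Thus, for entropy, the two extreme cases of a fixed lag and of the entire past are close to known results. To our knowledge, the exact boundary in the lag set, the exact boundary in the divergence, and the resulting uniqueness of entropy are new. The uniqueness is in the spirit of Ornstein and Weiss (2007), who showed that the entropy rate is essentially the only estimable isomorphism invariant of finite-valued processes. Measures of serial dependence are not isomorphism invariants, so that theorem does not apply to them.

Section 2 defines the measures and the estimator. Sections 3 and 4 treat the choice of lags and the choice of divergence. Section 5 treats mixing series, and Section 6 concludes. Appendix A proves the theorems and Appendix B the lemmas. The letter $C$ stands for a finite constant that may change from line to line.

## 2. DIVERGENCE MEASURES OF SERIAL DEPENDENCE

Let $\{X_t\}_{t\in\mathbb Z}$ be a strictly stationary real series with marginal law $G$. A *lag set* is a nonempty set $S\subset\mathbb N\equiv\{1,2,\dots\}$. Write $X_{t-S}\equiv(X_{t-j})_{j\in S}$ and $S_k\equiv S\cap[1,k]$. The following condition on the divergence is maintained throughout.

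ASSUMPTION A.1: *The function $f$ is convex on $(0,\infty)$, $f(1)=0$, and $f(u)>0$ for $u\ne1$.*

Let $f(0)\in(0,\infty]$ be the limit of $f$ at zero. Put $\varphi(u)\equiv f(u)/u$ for $u\ge1$ and $\varphi(u)\equiv0$ for $u<1$. Then $\varphi$ is continuous, and on $[1,\infty)$ it increases strictly to a limit $\varphi(\infty)\in(0,\infty]$. For laws $P$ and $Q$, let $w$ be the density of the absolutely continuous part of $P$ with respect to $Q$, and let $P_s$ be the mass of the singular part. With $\infty\cdot0=0$, define

$$D_f(P\|Q)\equiv\int f(w)\,dQ+\varphi(\infty)P_s,\qquad D(Y;V)\equiv D_f(P_{YV}\|P_Y\otimes P_V).$$

The measures we study are

$$\mathcal J_f(S)\equiv D(X_t;X_{t-S})\in[0,\infty].\tag{2.1}$$

The power family is $f_\gamma(u)=[u^\gamma-1-\gamma(u-1)]/[\gamma(\gamma-1)]$, $\gamma\in\mathbb R$, with limits $f_0(u)=u-1-\ln u$ and $f_1(u)=u\ln u-u+1$. The *entropy measure* is $\mathcal I(S)\equiv\mathcal J_{f_1}(S)$. Hong and White (2005) studied $\mathcal I(\{j\})$. For bounded nonconstant series we also use the nonparametric coefficient of determination

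$$\mathcal R(S)\equiv1-E[\operatorname{var}(X_t|X_{t-S})]/\operatorname{var}(X_t).$$

We need four standard facts about random elements of standard Borel spaces (see Liese and Vajda (2006)).

- (F1) $D$ is symmetric, and $D(Y;V')\le D(Y;V)$ if $Y$ and $V'$ are conditionally independent given $V$.
- (F2) $D(Y;V)=E\,D_f(P_{Y|V}\|P_Y)$.
- (F3) If $\sigma(Y_k)\uparrow\sigma(Y)$ and $\sigma(V_k)\uparrow\sigma(V)$, then $D(Y_k;V_k)\uparrow D(Y;V)$.
- (F4) If $v\in[0,1]$ is the total variation distance between $P$ and $Q$, then $f(1-v)\le D_f(P\|Q)\le f(0)+\varphi(\infty)$. Mutually singular laws attain the upper bound.

The lower bound in (F4) is Jensen's inequality for $\min(w,1)$. By (F1), $\mathcal J_f(S)$ is unchanged by any measurable one-to-one transformation of the observations. Our results on it therefore hold equally for vector series.

A measure is *estimable* over a class of series if there are measurable statistics $T_n(X_1,\dots,X_n)$ that converge to it in probability, in $[0,\infty]$, for every series in the class.

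Our estimator is built from contingency tables. Let $\pi_k$ assign to a real number its cell in the partition formed by the dyadic intervals of length $2^{-k}$ in $[-k,k)$ and the two tails. At level $k$, put $\xi_t\equiv\pi_k(X_t)$ and $\zeta_t\equiv(\xi_{t-j})_{j\in S_k}$. A *table* $\mu$ is a law on the possible values $(a,b)$ of $(\xi_t,\zeta_t)$, and $D(\mu)$ is the value of $D$ for a pair with that law. Let $\mu_k$ be the true table, and let $\hat\mu_{k,m}$ be the empirical table for the dates $t=k+1,\dots,k+m$. Define

$$\hat{\mathcal J}_n\equiv\min_{\sqrt n\le m\le n-k}D(\hat\mu_{k,m}),\qquad k=k_n,\tag{2.2}$$

and write $\hat{\mathcal I}_n$ when $f=f_1$. The minimum matters only in Section 5; elsewhere $m=n-k$ would do.

The proofs supply integers $N_k\ge4k^4$ that depend on $S$ and $f$ but not on the series. We always take $k_n\to\infty$ slowly enough that $N_{k_n}\le n$ for $n\ge N_1$. For $n<N_1$ we set $k_n=1$ and $\hat{\mathcal J}_n=0$.

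## 3. THE CHOICE OF LAGS

### 3.1. *Recurrent Lag Sets*

DEFINITION 3.1: A lag set $S$ is *recurrent* if for every finite $F\subset S\cup\{0\}$ there is a $d\ge1$ with $d+F\subset S$.

Every set that omits only finitely many lags is recurrent. This covers the information set $\{h,h+1,\dots\}$ of an $h$-step forecast. The multiples of 12 are recurrent. So is the set of sums of distinct powers of 10, which has density zero. No finite set is recurrent, nor is the set of odd lags, nor the set of lags not divisible by 12. Recurrence is thus not a matter of size, and adding lags can create it or destroy it.

### 3.2. *Heuristics*

Suppose that a series is governed by a regime that changes very rarely. A finite sample typically sees one regime, so an estimator can only report the dependence within that regime. The population measure pools all regimes, and pooling can cancel dependence. An ergodic series may contain infinitely many such mechanisms, each slower and finer than the last, and then the discrepancy never disappears.

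A recurrent lag set contains many earlier copies of any finite pattern formed by the present and its lags. The lags therefore reveal how that pattern behaves in the current regime, and cancellation is impossible. A nonrecurrent set has a pattern with no such copy, in which dependence can be hidden.

### 3.3. *Estimability and Testability*

Let $\mathbb H_0(S)$ be the hypothesis that $X_t$ and $X_{t-S}$ are independent. Let $\mathbb A_\epsilon(S)$ be the class of stationary series that have a $\mathrm U[0,1]$ marginal, are $\beta$-mixing at a geometric rate, have positive and infinitely differentiable finite-dimensional densities on the closed unit cubes, and satisfy $\mathcal R(S)\ge1-\epsilon$. A test is a sequence of measurable functions $\psi_n(X_1,\dots,X_n)\in[0,1]$ giving the probability of rejection.

THEOREM 3.1: *Suppose $S$ is not recurrent and $\epsilon\in(0,1)$. If $E\psi_n\to1$ for every series in $\mathbb A_\epsilon(S)$, then there is a stationary ergodic series with a $\mathrm U[0,1]$ marginal that satisfies $\mathbb H_0(S)$ and has $\limsup_nE\psi_n=1$.*

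Consequently, a measure that is zero under $\mathbb H_0(S)$ and bounded away from zero on some $\mathbb A_\epsilon(S)$ is not estimable over ergodic series. This applies to $\mathcal R(S)$, to the maximal correlation, and to every $\mathcal J_f(S)$.

Smoothness of the pairwise density does not help. When $S=\{j\}$, the alternatives satisfy the assumptions on the series in Hong and White (2005, Theorem 4.2), and the misleading series has a constant pairwise density at lag $j$. Along a subsequence, any test that detects those alternatives finds lag $j$ important although $\mathcal I(\{j\})=0$. This does not affect the validity of such a test for the i.i.d. hypothesis. It does show that consistency at a fixed lag requires some restriction beyond ergodicity and smoothness of the pairwise density.

THEOREM 3.2: *Fix $\alpha_0\in(0,1)$. The following are equivalent.*

(a) *$S$ is recurrent.*

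(b) *$\mathcal I(S)$ is estimable over stationary ergodic series.*

(c) *$\mathcal R(S)$ is estimable over nonconstant stationary ergodic series with values in $[0,1]$.*

(d) *Some test has $\limsup_nE\psi_n\le\alpha_0$ for each stationary ergodic series satisfying $\mathbb H_0(S)$, and $E\psi_n\to1$ for every other stationary ergodic series.*

*When these hold, $\hat{\mathcal I}_n$ is consistent for every stationary ergodic series. Moreover, for every $n$ and every stationary series,*

$$E\hat{\mathcal I}_n\le\mathcal I(S)+1/k_n.\tag{3.1}$$

*The test that rejects when $\hat{\mathcal I}_n>1/(\alpha_0k_n)$ satisfies* (d) *and has level $\alpha_0$ for every $n$ and every stationary series satisfying $\mathbb H_0(S)$.*

The theorem bears directly on the identification of important lags. For bounded ergodic series, the predictive value $\mathcal R(\{j\})$ of a lag taken alone is not estimable. The loss $\mathcal R(\mathbb N)-\mathcal R(\mathbb N\setminus\{j\})$ from deleting it from the entire past is estimable.

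For a general recurrent set, our $k_n$ grows extremely slowly. For $S=\mathbb N$ the usual universal coding argument does much better. Let $p_t$ be the conditional law of $\xi_t$ given the past, and let $d_k$ be the number of cells. For each of the at most $(m+1)^{d_k}$ possible empirical tables $\mu$, the product $\prod_t\mu(\xi_t|\zeta_t)/p_t(\xi_t)$ has mean at most one. Also, replacing the empirical marginal of $\xi_t$ by the true one can only increase the empirical log likelihood ratio. Jensen's inequality then gives $ED(\hat\mu_{k,m})\le\mathcal I(\mathbb N)+d_k\ln(m+1)/m$, so $o(n/\ln n)$ cells may be used.

## 4. THE CHOICE OF DIVERGENCE

### 4.1. *Consistency under Ergodicity*

Recurrence removes one difference between a single regime and the pooled population, but another remains. The marginal law of $X_t$ within a regime need not be $G$. Whether this matters depends on $f$. Consider the conditions

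$$\text{(C1)}\ \ f(0)<\infty,\qquad\text{(C2)}\ \ \limsup_{u\to\infty}\frac{\varphi(f(u))}{\varphi(u)}<\infty,\qquad\text{(C3)}\ \ \varphi(\infty)=\infty.$$

We now state our main result.

THEOREM 4.1: *Suppose Assumption* A.1 *holds. Then $\mathcal J_f(S)$ is estimable over stationary ergodic series if and only if $S$ is recurrent and* (C1)–(C3) *hold. In that case $\hat{\mathcal J}_n$ is consistent. In particular, $\mathcal J_{f_\gamma}(S)$ is estimable if and only if $S$ is recurrent and $\gamma=1$.*

Condition (C3) requires $f$ to grow faster than linearly, and (C2) requires that it do so only barely. Both hold when $f(u)\sim u(\ln u)^r$ with $r>0$. The Hellinger and total variation measures violate (C3). The chi-square measure violates (C2). The reversed and the symmetrized Kullback–Leibler measures violate (C1).

### 4.2. *Upward Bias*

The bound (3.1) says that the entropy estimator cannot report much spurious dependence on average, however persistent the series. No other divergence offers this guarantee.

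THEOREM 4.2: *Suppose Assumption* A.1 *holds. The following are equivalent.*

(a) *There are statistics $T_n\ge0$ and constants $b_n\to0$ such that, for every stationary ergodic series, $T_n$ is consistent for $\mathcal J_f(S)$ and $ET_n\le\mathcal J_f(S)+b_n$ for all $n$.*

(b) *$S$ is recurrent and $f$ is a positive multiple of $u\ln u-u+1$.*

The proof shows that (a) forces the average of a family of conditional laws to be their best constant approximation. That property is known to characterize Bregman losses (Banerjee, Guo, and Wang (2005); see also Jiao et al. (2014)). We give a direct argument that assumes no smoothness of $f$.

## 5. MIXING SERIES

Let $\alpha(j)$ be the strong mixing coefficient between $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge j)$. Recall that $\beta$-mixing implies strong mixing, which implies ergodicity (Bradley (2005)).

THEOREM 5.1: *Suppose Assumption* A.1 *holds, and let $S$ be any lag set.*

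(a) *Suppose $f(0)<\infty$. If* (C2) *holds, $\hat{\mathcal J}_n$ is consistent for every stationary series with $\alpha(j)\to0$. If* (C2) *fails, $\mathcal J_f(S)$ is not estimable even over stationary $\beta$-mixing series.*

(b) *For any given positive sequence $a_j\to0$, $\mathcal J_f(S)$ is estimable over stationary series with $\alpha(j)=O(a_j)$.*

Thus mixing removes the need for recurrence and for (C3), and knowledge of a rate removes the remaining conditions. Part (b) is elementary and is included for comparison. By part (a), the pairwise entropy and Hellinger measures need neither smooth densities nor a mixing rate. The chi-square measure cannot do without a rate, even at lag one.

## 6. CONCLUSION

We have determined which $f$-divergence measures of serial dependence can be estimated from every stationary ergodic series. The lag set must be recurrent, and within the power family the divergence must be entropy. Uniform control of upward bias singles out entropy among all $f$-divergences. These results give a statistical reason for the choice of entropy, and they show why pairwise entropy methods need a restriction such as mixing.

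The results concern consistency in probability and provide no convergence rates. The uniqueness statements refer to the family (2.1). We have not classified divergences with $f(0)=\infty$ under mixing at an unknown rate.

## APPENDIX A: PROOFS OF THEOREMS

All negative results use one device. A *regime chain* with law $\nu$ and rate $\kappa\in(0,1)$ is the stationary Markov chain that, at each date, is redrawn from $\nu$ with probability $\kappa$ and otherwise keeps its value. At *rate zero* it is a single draw from $\nu$, kept forever. It is *frozen at $\theta$* if it equals $\theta$ at all dates. A chain of positive rate is a time-invariant function of an i.i.d. sequence. Hence any series built in a time-invariant way from i.i.d. variables and independent chains, each frozen or of positive rate, is stationary and ergodic.

We construct series $X^{(0)},X^{(1)},\dots$ in a Polish space, and sample sizes $1=n_0<n_1<\cdots$, in stages. Stage $k$ adds a chain $\theta^k$ with law $\nu_k$, independent of all other inputs. Each finite stretch of $X^{(k)}$ depends on this chain through a fixed finite set of dates. The lemmas below are proved in Appendix B.

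LEMMA A.1: *Let $\psi_n$ be a test. Suppose that, whatever was chosen earlier, stage $k$ can be designed so that:*

(i) *at rate zero, the laws of the first $n_{k-1}$ observations of $X^{(k)}$ and $X^{(k-1)}$ are within $2^{-k}$ in total variation;*

(ii) *for all $\theta$ in a set of $\nu_k$-probability at least $1-2^{-k}$, $E\psi_n\to1$ for the series $X^{(k)}$ with $\theta^k$ frozen at $\theta$.*

*Then rates $\kappa_k>0$ and sizes $n_k$ can be chosen so that $E\psi_{n_k}\to1$ for any series $X$ whose finite-dimensional laws are the weak limits of those of $X^{(k)}$.*

PROOF OF THEOREM 3.1: We hide a coarse value of the series in its lags by additive secret sharing, and then encode the result smoothly by a Riesz product.

*Step 1: The pattern.* Put $s\equiv\min S$ and $O\equiv\{0\}\cup(-S)$. For all large $K$, the set $F\equiv S_K$ is nonempty and no $d\ge1$ has $d+(F\cup\{0\})\subset S$. Call a date $u$ *complete* if $u-j\in O$ for all $j\in F$. The date 0 is complete. No date $u\in-S$ is complete, since otherwise $d=-u$ would be a forbidden translate.

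A positive complete date $u$ has $s-u\in S\cup\{0\}$, so it must equal $s$. If $S-s\not\subset S\cup\{0\}$, we enlarge $K$ so that $s$ is not complete. Otherwise, repeated subtraction of $s$ shows that $S$ is an initial segment of $s\mathbb N$. That segment is finite, because $s\mathbb N$ is recurrent, and we take $F=S$. So one of two cases holds:

- Case 1: no positive date is complete.
- Case 2: the complete dates are exactly 0 and $s$.

*Step 2: A discrete series.* Fix a large integer $q$ and a small $\delta>0$. Let $B_u$ be i.i.d. uniform on $\mathbb Z_q$. At stage $i\ge1$, choose an integer $M_i\ge1/\delta$ and introduce three independent inputs:

- a chain $\theta^i$ whose law is uniform on the functions $\{1,\dots,M_i\}\to\mathbb Z_q$;
- i.i.d. indices $a^i_u$, uniform on $\{1,\dots,M_i\}$;
- i.i.d. variables $r^i_u$, uniform on $\mathbb Z_q$.

Define the *mask* $z^i_u\equiv\theta^i_u(a^i_u)$ if $a^i_u\ne a^i_{u-s}$, and $z^i_u\equiv r^i_u$ otherwise. Given all these variables, draw *shares* $(e^i_{u,j})_{j\in F}$ uniformly from $\mathbb Z_q^F$, independently over $(i,u)$, subject to

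$$\sum_{j\in F}e^i_{u,j}=B_u+z^i_u\pmod q.$$

Put $Y^0_t\equiv B_t$, $Y^i_t\equiv(a^i_{t+s},(e^i_{t+j,j})_{j\in F})$, and $Y_t\equiv(Y^i_t)_{i\ge0}$. The index and shares of date $u$ are thus stored at the dates $u-j$, $j\in F$.

*Step 3: $Y_0$ is uniform and independent of $Y_{-S}$.* Condition on $(B,\theta,a,r)$. If $u$ is not complete, only a proper subset of its shares appears in $(Y_t)_{t\in O}$ at each stage. These shares are i.i.d. uniform whatever the conditioning. Hence the conditional law of $(Y_t)_{t\in O}$ depends only on $B_t$ and $a^i_{t+s}$ for $t\in O$, and on the sums $B_u+z^i_u$ for complete $u$.

In Case 1, the shares in $Y_0$ belong to positive dates, which are not complete. The indices $a^i_s$ enter no mask with $u\le0$ and are stored at no negative date. So $(Y^i_0)_{i\ge1}$ is uniform and independent of $(B_0,Y_{-S})$. Now fix $c\in\mathbb Z_q$. Add $c$ to $B_u$ for every complete $u$, and subtract $c$ from every value of every $\theta^i_u$ and $r^i_u$. This preserves the law of the inputs, the sums at complete dates, and $B_t$ for $t\in-S$. Therefore $(B_0+c,Y_{-S})$ has the same law as $(B_0,Y_{-S})$. Since $c$ is arbitrary, $B_0$ is uniform and independent of $Y_{-S}$.

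In Case 2, condition on the indices and the redraw dates. The masks $z^i_0$ and $z^i_s$ never use the same entry of the same random function. They are therefore independent and uniform, independently over $i$ and of $B$. It follows that all coordinates of $(Y_t)_{t\in O}$ are independent and uniform.

*Step 4: Encoding.* Label the values of $Y^i_t$ as $0,\dots,d_i-1$. On the circle $\mathbb R/\mathbb Z=[0,1)$, let $\chi^i_y$ be the convolution of the uniform density on $[y/d_i,(y+1)/d_i)$ with a Fejér kernel. Take its degree $l_i\ge1$ so high that $\chi^i_y$ gives that interval mass at least $1-\delta$. Each $\chi^i_y$ is a positive trigonometric polynomial with integral one, and its average over $y$ is identically one.

Put $L_0=1$, $\Delta_k=\sum_{i\le k}L_il_i$, and $L_{k+1}=2\Delta_k+1$, and define

$$g_k(x|y)\equiv\prod_{i=0}^k\chi^i_{y^i}(L_ix).$$

Because $L_k>2\Delta_{k-1}$, the functions $g_k$ and $g_{k-1}$ have the same Fourier coefficients up to frequency $\Delta_{k-1}$. Hence $g_k(\cdot|y)$ is a probability density, and it converges weakly on the circle to a law $g_\infty(\cdot|y)$. Comparing coefficients at multiples of $L_k$ shows that, under $g_k(\cdot|y)$, $L_kx\bmod1$ has density $\chi^k_{y^k}$.

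Draw $X^{(k)}_t$ from $g_k(\cdot|Y_t)$ and $X_t$ from $g_\infty(\cdot|Y_t)$, conditionally independently over $t$. The finite-dimensional laws of $X^{(k)}$ converge weakly to those of $X$. For any positive rates, $X$ is ergodic. By Step 3 it has a uniform marginal and satisfies $\mathbb H_0(S)$. It remains to check the conditions of Lemma A.1.

*Step 5: Condition* (i). Put $n=n_{k-1}$. The variables $Y^k_1,\dots,Y^k_n$ involve only the indices $a^k_1,\dots,a^k_{n+K}$. At rate zero, whenever these are distinct, the masks involved are i.i.d. uniform and independent of the indices, of $B$, and of earlier stages. So, up to total variation $(n+K)^2/M_k$, the $Y^k_t$ are i.i.d. uniform and independent of $Y^0,\dots,Y^{k-1}$. Averaging $g_k$ over a uniform $y^k$ gives $g_{k-1}$. Thus (i) holds for large $M_k$.

*Step 6: Condition* (ii). Freeze $\theta^k$ at any $\theta$. We show that $X^{(k)}\in\mathbb A_\epsilon(S)$. Its finite-dimensional densities are finite mixtures of products of positive trigonometric polynomials. It is a function, over a bounded window, of i.i.d. variables and finitely many chains of positive rate, so it is geometrically $\beta$-mixing.

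Its marginal is uniform because $(Y^0_t,\dots,Y^k_t)$ is uniform. If $|F|\ge2$, this is because each $Y^i_t$ holds only one share of any date. If $F=\{s\}$, the shares are $B_{t+s}+z^i_{t+s}$, $1\le i\le k$. They are jointly uniform because $B_{t+s}$ and the first $k-1$ masks are independent and uniform given $B_t$, the indices, and the last mask.

Finally, read $Y^k_{t-j}$ from the interval containing $L_kX^{(k)}_{t-j}\bmod1$, for each $j\in F$. From these readings form $\hat B_t\equiv\sum_je^k_{t,j}-\theta(a^k_t)\bmod q$. Then $P(\hat B_t\ne B_t)\le(K+1)\delta$. Since $g_k$ and $g_0$ have the same first Fourier coefficient,

$$E\cos\bigl[2\pi(X^{(k)}_t-B_t/q)\bigr]\ge(1-\delta)\cos(2\pi/q)-\delta.$$

So the distance on the circle between $X^{(k)}_t$ and $\hat B_t/q$ tends to zero in probability as $\delta\to0$ and $q\to\infty$, uniformly in $k$ and $\theta$. The same holds for their distance on $[0,1]$, because $X_t^{(k)}$ is uniform. We may therefore fix $\delta$ and $q$ at the outset so that $E(X^{(k)}_t-\hat B_t/q)^2\le\epsilon/12$. Then $\mathcal R(S)\ge1-\epsilon$. Lemma A.1 completes the proof. *Q.E.D.*

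PROOF OF THEOREM 3.2: Suppose $S$ is not recurrent, and take $\epsilon=1/25$. For a series in $\mathbb A_\epsilon(S)$, let $h$ be the regression function of $X_t$ on $X_{t-S}$. The event $|X_t-h(X_{t-S})|\le1/8$ has probability at least $3/4$ by Chebyshev's inequality. Under the product of the marginal laws its probability is at most $1/4$. By (F4),

$$\mathcal J_f(S)\ge f(1/2)\quad\text{on }\mathbb A_{1/25}(S),\ \text{for every }f.\tag{A1}$$

Thresholding a consistent estimator of $\mathcal J_f(S)$ or $\mathcal R(S)$ would thus contradict Theorem 3.1, as would a test satisfying (d). So each of (b), (c), and (d) implies (a).

For the converse we state three lemmas, in the generality needed later. The norm $\|\cdot\|$ is Euclidean.

LEMMA A.2: *Suppose* (C1) *and* (C2) *hold.*

(a) *$\varphi(\lambda u)\le C[\lambda+\varphi(u)]$ for all $\lambda\ge1$ and $u\ge0$.*

(b) *At each level $k$, $D(\mu)$ is continuous on the compact set of tables.*

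(c) *Let $W_n\ge0$ and $R_n=E(W_n|\mathcal G_n)$, on probability spaces that may vary with $n$. If $E|R_n-1|\to0$ and $\{f(W_n)\}$ is uniformly integrable, then $E|R_nf(W_n/R_n)-f(W_n)|\to0$. The first term is read as zero when $R_n=0$.*

LEMMA A.3: *For any $f$, $D(\mu)$ is lower semicontinuous at each level. For any $S$ and any stationary ergodic series, $\liminf_n\hat{\mathcal J}_n\ge\mathcal J_f(S)$ a.s.*

LEMMA A.4: *Let $S$ be recurrent, $k\ge1$, and $\delta>0$. There is an $m_0=m_0(S,k,\delta)$ with the following property. For every stationary series there is an $L\ge k$ such that, with*

$$p_t(a)\equiv P(\xi_t=a|X_{t-S_L}),\qquad\tilde\mu_m(a,b)\equiv m^{-1}\sum_{t=k+1}^{k+m}p_t(a)\mathbb 1(\zeta_t=b),$$

*we have $E\|\hat\mu_{k,m}-\tilde\mu_m\|\le\delta$ for all $m\ge m_0$.*

Let $S$ be recurrent and let $f$ satisfy (C1) and (C2). By Lemmas A.2(b) and A.4 we can choose $N_k$ so that, for $n\ge N_k$, $m=n-k$, and every stationary series,

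$$E\|\hat\mu_{k,m}-\tilde\mu_m\|_1\le1/k,\qquad E|D(\hat\mu_{k,m})-D(\tilde\mu_m)|\le1/k.\tag{A2}$$

Hold the path fixed. Draw a date $\tau$ uniformly from $\{k+1,\dots,k+m\}$, and then draw $a$ from $p_\tau$. The pair $(a,\zeta_\tau)$ has law $\tilde\mu_m$, so $D(\tilde\mu_m)\le D(a;\tau)$ by (F1). With $\bar p\equiv m^{-1}\sum_tp_t$, (F2) and (A2) give

$$E\hat{\mathcal J}_n\le\frac1{k_n}+E\,\frac1m\sum_tD_f(p_t\|\bar p).\tag{A3}$$

Let $g$ be the law of $\xi_t$. For entropy,

$$\frac1m\sum_tD_{f_1}(p_t\|\bar p)=\frac1m\sum_tD_{f_1}(p_t\|g)-D_{f_1}(\bar p\|g).$$

The expectation of the right side is at most $D(\xi_t;X_{t-S_L})\le\mathcal I(S)$. This proves (3.1).

Consistency now follows from an observation that we use again below. Write $J=\mathcal J_f(S)$. If $J=\infty$, Lemma A.3 suffices. If $J<\infty$, that lemma and dominated convergence give $E(J-\hat{\mathcal J}_n)^+\to0$, so

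$$\limsup_nE\hat{\mathcal J}_n\le J\quad\text{implies}\quad E|\hat{\mathcal J}_n-J|\to0.\tag{A4}$$

This proves (b). The stated test has level $\alpha_0$ by (3.1) and Markov's inequality. It is consistent because $\mathcal I(S)>0$ when $\mathbb H_0(S)$ fails. This proves (d).

For (c), let $x_a$ be the left endpoint of cell $a$. For tables carried by cells that meet $[0,1]$, put $V(\mu)\equiv\min_h\sum_{a,b}\mu(a,b)[x_a-h(b)]^2$, with $h$ taking values in $[0,1]$. This function is 1-Lipschitz in $\|\cdot\|_1$. Put $V^*\equiv E\operatorname{var}(X_t|X_{t-S})$ and $\hat V_n\equiv V(\hat\mu_{k_n,n-k_n})$.

Any predictor based on a fixed level is eventually allowed in the minimum. The ergodic theorem and martingale convergence therefore give $\limsup\hat V_n\le V^*$ a.s. On the other hand, $V(\tilde\mu_m)$ is at least the average over $t$ of the variance of $x_a$ under $p_t$, which has mean at least $V^*-2^{1-k}$. By (A2), $\liminf E\hat V_n\ge V^*$. Since $\hat V_n$ is bounded, $E|\hat V_n-V^*|\to0$. Dividing by the sample variance proves (c). *Q.E.D.*

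PROOF OF THEOREM 4.1: *Sufficiency.* By Lemma A.3 we may assume $J\equiv\mathcal J_f(S)<\infty$. By (C3), the law of $(X_t,X_{t-S})$ then has a density $w$ with respect to the product of its marginals, and $f(w)$ has integral $J$.

Take $k=k_n$ and $m=n-k$. Enlarge the probability space by an independent $x\sim G$ and an independent uniform date $\tau$. Put

$$W_n\equiv p_\tau(\pi_kx)/g(\pi_kx),\qquad R_n\equiv\bar p(\pi_kx)/g(\pi_kx).$$

Then $R_n$ is the conditional expectation of $W_n$ given $x$ and the path. The last term in (A3) equals $E[R_nf(W_n/R_n)]$.

Given $\tau=t$, $W_n$ is the conditional expectation of $w(x,X_{t-S})$ given $(\pi_kx,X_{t-S_L})$. By Jensen's inequality and stationarity, $Ef(W_n)\le J$ and $\{f(W_n)\}$ is uniformly integrable. Let $w_k$ be the conditional expectation of $w$ given the coarser pair $(\pi_kx,\zeta_t)$. Conditional expectation is an $L^1$ contraction, so

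$$E|R_n-1|\le2E|w-w_k|+E\Bigl|m^{-1}\sum_tw(x,X_{t-S})-1\Bigr|.$$

The first term tends to zero by martingale convergence. For $G$-almost every $x$, the sequence $w(x,X_{t-S})$ is stationary and ergodic with mean one. The second term therefore tends to zero by the $L^1$ ergodic theorem and dominated convergence in $x$. Lemma A.2(c) and (A3) give $\limsup E\hat{\mathcal J}_n\le J$, and (A4) applies.

*Necessity.* Recurrence is necessary by (A1) and Theorem 3.1. For the conditions on $f$, fix any lag set $S$ and any $j\in S$. Let $U_t$ be i.i.d., and let $\theta_t$ be a finite or countable vector of independent regime chains, possibly frozen, independent of $\{U_t\}$. Draw $Y_t$ from a fixed kernel given $(U_t,\theta_t)$, conditionally independently over $t$. We call $X_t\equiv(Y_t,U_{t+j})$ a *channel series*. A Borel injection of its state space into $\mathbb R$, fixed in advance, makes it real-valued.

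LEMMA A.5: *For a channel series, $D(Y_0;U_0)\le\mathcal J_f(S)\le D(Y_0;(U_0,\theta_0))$.*

LEMMA A.6: *Suppose* (C1) *or* (C2) *fails. Let $A\ge1$ and $\eta\in(0,1/4]$. There exist a finitely supported law $\nu$, a number $c\in[1,\infty)$, and a finite-valued $Z$, drawn given independent $U\sim\mathrm U[0,1]$ and $\theta\sim\nu$, with the following properties. First, $D(Z;(U,\theta))\le c$. Second, conditionally on $\theta$, $D(Z;U)\ge Ac$ for all $\theta$ in a set of $\nu$-probability at least $1-\eta$. If* (C1) *holds, $\nu$ can be taken to be the Bernoulli law with mean $\eta$.*

Suppose that (C1) or (C2) fails and that $T_n$ is consistent. Take $\psi_n=\mathbb 1(T_n>1/2)$. At stage $k$, apply Lemma A.6 with $A_k=2^{k+2}n_{k-1}$ and $\eta_k=2^{-k-1}$. This gives $\nu_k$, $c_k$, and a kernel. Put $\omega_k\equiv1/(A_kc_k)$.

Let $H_t$ be i.i.d. labels, independent of $U$ and the chains, with $P(H_t=k)=\omega_k$ for $k\ge1$ and the remaining mass at zero. If $H_t=k\ge1$, draw $Z_t$ from the $k$th kernel given $(U_t,\theta^k_t)$ and put $Y_t=(k,Z_t)$. If $H_t=0$, put $Y_t=(0,0)$. This defines a channel series $X$. The series $X^{(k)}$ is obtained by resetting labels above $k$ to zero.

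Condition (i) holds because $n_{k-1}\omega_k\le2^{-k}$. The label is independent of $(U_t,\theta_t)$, so each bound in Lemma A.5 is the $\omega$-weighted sum of the corresponding quantities for the individual kernels. Hence, with $\nu_k$-probability at least $1-\eta_k$, the frozen series has $\mathcal J_f(S)\ge\omega_kA_kc_k=1$. This gives (ii). But $X$ is ergodic and has $\mathcal J_f(S)\le\sum_k\omega_kc_k\le1/4$. Lemma A.1 contradicts the consistency of $T_n$ for $X$.

It remains to treat the case in which (C1) holds and (C3) fails. Then $\bar f\equiv f(0)+\varphi(\infty)$ is finite. Let $U_t=(B_t,V_t)$, with $B_t$ a fair coin and $V_t$ an independent $\mathrm U[0,1]$ variable. Let $\nu_i$ be uniform on the functions $\theta:\{0,\dots,M_i-1\}\to\{0,1\}$. Define the following set, which has Lebesgue measure $1/2$:

$$\Gamma_i(\theta)\equiv\bigcup_a\Bigl[\frac{2a+\theta(a)}{2M_i},\frac{2a+\theta(a)+1}{2M_i}\Bigr).$$

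Let $Y_t=(Y^i_t)_{i\ge0}$ have conditionally independent coordinates. If $B_t=0$, all are $\mathrm U[0,1]$. If $B_t=1$, then $Y^0_t=V_t$, and $Y^i_t$ is uniform on $\Gamma_i(\theta^i_t)$ for $i\ge1$. This defines a channel series $X$. In $X^{(k)}$ the coordinates with $i>k$ are always $\mathrm U[0,1]$.

At rate zero, $Y^k_1,\dots,Y^k_n$ can be coupled with i.i.d. uniform variables, independent of the other inputs, unless two of them fall in the same interval $[a/M_k,(a+1)/M_k)$. That event has probability at most $n^2/M_k$. So (i) holds for large $M_k$.

For $X$, the law of $Y_0$ is product Lebesgue measure, and so is its conditional law given $(U_0,\theta_0)$ when $B_0=0$. By Lemma A.5, (F2), and (F4), $\mathcal J_f(S)\le\bar f/2$.

Now freeze $\theta^k$ at $\theta$ in $X^{(k)}$. When $B_0=1$, the conditional law of $Y_0$ given $U_0$ is singular to its marginal law, because $Y_0^0=V_0$. When $B_0=0$, the event $Y^k_0\in\Gamma_k(\theta)$ has conditional probability $1/2$, against a marginal probability of $3/4$. Hence $\mathcal J_f(S)\ge\bar f/2+f(3/4)/2$. For a consistent $T_n$, the test $\mathbb 1[T_n>\bar f/2+f(3/4)/4]$ satisfies (ii), and Lemma A.1 again gives a contradiction.

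*The power family.* Condition (C1) fails for $\gamma\le0$, and (C3) fails for $0<\gamma<1$. For $\gamma>1$, $\varphi(f(u))/\varphi(u)$ has order $u^{(\gamma-1)^2}$, so (C2) fails. For $\gamma=1$, $f(0)=1$ and $\varphi(u)\sim\ln u$, so all three conditions hold. *Q.E.D.*

PROOF OF THEOREM 4.2: Theorem 3.2 shows that (b) implies (a). Assume (a). By Theorem 4.1, $S$ is recurrent.

For $i=1,2$, let $v_i$ be a probability density on $[0,1)$ that takes two values $0<x_i<1<y_i$, both points of differentiability of $f$. Put $\Psi_i(z)\equiv z\int_0^1f(v_i(x)/z)\,dx$, and fix $z\in(0,2)$. Let $U\sim\mathrm U[0,1]$. Choose $i\in\{1,2\}$ by a fair coin, and draw $V$ from the density $v_i((\cdot-U)\bmod1)$. Put $Y^\circ=zV/2$ if $i=1$, and $Y^\circ=z/2+(1-z/2)V$ if $i=2$. Finally put $Y=(Y^\circ+\theta)\bmod1$.

Consider the resulting channel series, with a regime chain of law $\mathrm U[0,1]$. By Lemma A.5, each frozen series has $\mathcal J_f(S)\ge[\Psi_1(1)+\Psi_2(1)]/2$. At a positive rate $\kappa$, $Y$ is uniform, and the same lemma gives $\mathcal J_f(S)\le[\Psi_1(z)+\Psi_2(2-z)]/2$. Let $E_\theta$ refer to the frozen series. Since $T_n\ge0$,

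$$(1-\kappa)^n\int_0^1E_\theta T_n\,d\theta\le\tfrac12[\Psi_1(z)+\Psi_2(2-z)]+b_n.$$

Let $\kappa\to0$ and then $n\to\infty$. Consistency and Fatou's lemma yield

$$\Psi_1(1)+\Psi_2(1)\le\Psi_1(z)+\Psi_2(2-z),\qquad0<z<2.$$

Therefore $\Psi_1'(1)=\Psi_2'(1)$. With $h(x)\equiv f(x)-xf'(x)$, this says that $\int h(v)$ has the same value $c$ for all such densities $v$. A density with values $x<1<y$ takes the value $x$ on a set of measure $(y-1)/(y-x)$. Hence

$$\frac{h(x)-c}{x-1}=\frac{h(y)-c}{y-1}$$

for all differentiability points $x<1<y$. So $h(x)=c-b(x-1)$ almost everywhere, for some constant $b$. The function $f(x)/x$ is locally Lipschitz with derivative $-h(x)/x^2$. Integrating shows that $f(x)-bx\ln x$ is affine. Assumption A.1 then forces $f=bf_1$ with $b>0$. *Q.E.D.*

PROOF OF THEOREM 5.1: (a) Suppose (C1) holds and (C2) fails. Return to the series built from Lemma A.6 in the proof of Theorem 4.1. Its $k$th chain has a Bernoulli law with mean $\eta_k$, so its $\beta$-mixing coefficient at lag $l$ is $2\eta_k(1-\eta_k)(1-\kappa_k)^l$. The coefficient of the vector of independent chains is at most the sum of these over $k$. The sum tends to zero as $l\to\infty$, because $\sum\eta_k<\infty$. Thus $X$ and all the frozen series are $\beta$-mixing, and the contradiction arises within that class.

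For the positive statement we use one more lemma.

LEMMA A.7: *For any $S$, $k\ge1$, and $h>0$ there is an $N=N(S,k,h)$ with the following property. Let $n\ge N$, and let the series be stationary with $\eta\equiv\alpha(k)+1/k<2/9$. Then there are a nonrandom $m\in[\sqrt n,n-k]$ and a nonrandom table $\nu$ such that $(1-2\eta)\nu\le\mu_k$ in every cell and $P(\|\hat\mu_{k,m}-\nu\|_\infty\le h)\ge1-2\eta$.*

Assume (C1) and (C2). By Lemma A.2(b), choose $h_k$ so that $D$ differs by at most $1/k$ between level-$k$ tables within $h_k$ of each other in $\|\cdot\|_\infty$. Take $N_k\ge N(S,k,h_k)$. For a strongly mixing series, $\eta\to0$ along $k=k_n$. Hence, with probability tending to one, $\hat{\mathcal J}_n\le D(\nu_n)+1/k$. Here $\nu_n\le2\mu_k$ and $\|\nu_n-\mu_k\|_1\le4\eta\to0$. By Lemma A.3, it suffices to show that $\limsup D(\nu_n)\le J\equiv\mathcal J_f(S)$ when $J<\infty$.

Suppose first that $\varphi(\infty)<\infty$. Then $\Phi(p,q)\equiv qf(p/q)$ extends to a continuous, positively homogeneous function on the closed quadrant. So for each $\delta>0$,

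$$|\Phi(z)-\Phi(z')|\le\delta(\|z\|_1+\|z'\|_1)+C_\delta\|z-z'\|_1.$$

Summing over cells gives $|D(\nu_n)-D(\mu_k)|\le4\delta+3C_\delta\|\nu_n-\mu_k\|_1$. Since $D(\mu_k)\le J$, the claim follows.

Now suppose that $\varphi(\infty)=\infty$. Let superscripts 1 and 2 denote the marginals of a table, and let $E$ be expectation under $\mu^1_k\otimes\mu^2_k$. Let $W_n$ and $w_k$ be the densities of $\nu_n$ and $\mu_k$ under this law. As in the proof of Theorem 4.1, $w_k$ is a conditional expectation of $w$, so $\{f(w_k)\}$ is uniformly integrable. Since $W_n\le2w_k$, Lemma A.2(a) gives $f(W_n)\le C[1+w_k+f(w_k)]$. So $\{f(W_n)\}$ is uniformly integrable as well. Together with $E|W_n-w_k|\to0$, this gives $Ef(W_n)\le J+o(1)$.

Apply Lemma A.2(c), conditioning on the first coordinate, so that $R_n=\nu_n^1/\mu_k^1$. Let $E'$ be expectation under $\nu^1_n\otimes\mu^2_k$, under which $\nu_n$ has density $W'_n=W_n/R_n$. We obtain $E'f(W_n')=Ef(W_n)+o(1)$. Also, uniformly in $K$,

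$$E'[f(W'_n)\mathbb 1(W'_n>K)]\le E[f(W_n)\mathbb 1(W_n>K/2\text{ or }R_n<1/2)]+o(1).$$

Thus $\{f(W'_n)\}$ is uniformly integrable under $E'$. A second application of Lemma A.2(c), conditioning on the second coordinate, gives $D(\nu_n)=E'f(W'_n)+o(1)\le J+o(1)$.

(b) At each level, put $D^{(l)}(\mu)\equiv\inf_\nu\{\min(D(\nu),l)+l\|\mu-\nu\|_1\}$. This function is $l$-Lipschitz. It increases to $D$ as $l\to\infty$, because $D$ is lower semicontinuous. By (F3), $\max_{k\le l}D^{(l)}(\mu_k)\to\mathcal J_f(S)$.

Each entry of $\hat\mu_{k,m}$ has variance at most $2m^{-1}[k+1+\sum_{j\le m}\alpha(j)]$. Hence $E\|\hat\mu_{k,n-k}-\mu_k\|_1\le Cv_{k,n}$, where only $C$ depends on the series and $v_{k,n}\to0$ for each $k$. Let $l=l_n\to\infty$ so slowly that $l\sum_{k\le l}v_{k,n}\to0$. Then $\max_{k\le l}D^{(l)}(\hat\mu_{k,n-k})$ is consistent. *Q.E.D.*

## APPENDIX B: PROOFS OF TECHNICAL LEMMAS

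PROOF OF LEMMA A.1: By (ii) and Fatou's lemma, choose $n_k>n_{k-1}$ so that $E\psi_{n_k}\ge1-2\cdot2^{-k}$ at rate zero. Then choose $\kappa_k>0$ so small that, with probability at least $1-2^{-k}$, the chain is not redrawn during the window on which the first $n_k$ observations depend. At this rate, $E\psi_{n_k}\ge1-3\cdot2^{-k}$ for $X^{(k)}$. By (i), the laws of the first $n_{k-1}$ observations of $X^{(k)}$ and $X^{(k-1)}$ are within $2\cdot2^{-k}$ in total variation.

For fixed $k$, the laws of the first $n_k$ observations of $X^{(l)}$, $l\ge k$, therefore converge in total variation. The limit is within $2\cdot2^{-k}$ of the law at stage $k$, and it must agree with the weak limit. Hence $E\psi_{n_k}\ge1-5\cdot2^{-k}$ for $X$. *Q.E.D.*

PROOF OF LEMMA A.2: (a) The claim is immediate if $\varphi$ is bounded. Otherwise, take $u_0>1$ such that $\varphi(f(y))\le C\varphi(y)$ for $y\ge u_0$. Choose $y$ with $\varphi(y)=\max\{\lambda,\varphi(u),\varphi(u_0)\}$. Then $y\ge\max(u,u_0)$ and $\lambda u\le y\varphi(y)=f(y)$. So $\varphi(\lambda u)\le C\varphi(y)\le C[\lambda+\varphi(u)]$.

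(b) By (C2), $\varphi(f(y))/f(y)\le C/y$ for large $y$. Since $f$ is continuous and unbounded, $\varphi(u)=o(u)$. We also have

$$u\varphi(u)\le f(u)\le f(0)+u\varphi(u),\qquad u\ge0.\tag{B1}$$

Let $p$ be the mass of a cell and $q$ the product of its two marginal masses, so that $q\ge p^2$. The cell contributes $qf(p/q)$ to $D$. This is continuous where $q>0$. It is at most $qf(0)+p\varphi(1/p)$, which tends to zero with $q$.

(c) We omit the subscript $n$. By (B1), using (a) when $R<1$ and monotonicity of $\varphi$ when $R\ge1$,

$$Rf(W/R)\le Rf(0)+W\varphi(W/R)\le C[R+W/R+f(W)]\quad\text{on }\{R>0\}.$$

The event $\Lambda\equiv\{|R-1|>1/2\}$ belongs to $\mathcal G$, and $P(\Lambda)\to0$. We have $E[(W/R)\mathbb 1(\Lambda,R>0)]\le P(\Lambda)$ and $E[R\mathbb 1(\Lambda)]\le P(\Lambda)+E|R-1|$. Also $E[f(W)\mathbb 1(\Lambda)]\to0$ by uniform integrability. So $\Lambda$ contributes $o(1)$.

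Off $\Lambda$, the displayed bound is at most $C[1+f(W)]$, because $W\le2+f(W)/\varphi(2)$. The difference $Rf(W/R)-f(W)$ is therefore uniformly integrable there. It tends to zero in probability, since $W$ is tight, $R\to1$ in probability, and $f$ is continuous on $[0,\infty)$. *Q.E.D.*

PROOF OF LEMMA A.3: The contribution $qf(p/q)$ of a cell is nonnegative, is continuous into $[0,\infty]$ where $q>0$, and is zero where $q=0$. So $D$ is lower semicontinuous.

Fix a level $l$. For $k\ge l$, merge the cells of $\hat\mu_{k,m}$ to level $l$. By (F1) this does not increase $D$. The merged table is within $2k/m$ of $\hat\mu_{l,m}$ in $\|\cdot\|_1$. Since $k_n/\sqrt n\to0$, the ergodic theorem shows that it converges to $\mu_l$ a.s., uniformly over $m\ge\sqrt n$. Thus $\liminf\hat{\mathcal J}_n\ge D(\mu_l)$ a.s. Let $l\to\infty$ and use (F3). *Q.E.D.*

PROOF OF LEMMA A.4: We combine three familiar devices: the finite-sums construction of recurrence theory (Furstenberg (1981)), an energy increment argument (as in Tao (2006)), and van der Corput averaging.

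Fix an integer $r\ge2$. For any $L$, put $F^0\equiv S_L\cup\{0\}$. By recurrence, choose successively $d_i\ge1$ with $d_i+F^{i-1}\subset S$, and put $F^i\equiv F^{i-1}\cup(d_i+F^{i-1})$. Let $t_i\equiv d_1+\dots+d_i$. For $i<l$, induction on $l$ gives $t_l-t_i+F^0\subset d_l+F^{l-1}$. Therefore

$$t_l-t_i+F^0\subset S_{L'}\quad(1\le i<l\le r),\qquad L'\equiv L+t_r.\tag{B2}$$

Define $L_0=k$ and $L_{i+1}=(L_i)'$. These integers do not depend on the series.

Let $p^L_t$ be the vector of conditional probabilities of $\xi_t$ given $X_{t-S_L}$. It is a martingale in $L$ with norm at most one, so $\sum_{i=0}^{r-1}E\|p_t^{L_{i+1}}-p_t^{L_i}\|^2\le1$. Choose $L=L_i$, $i<r$, with $E\|p^{L'}_t-p^L_t\|^2\le1/r$. Let $t_1,\dots,t_r$ be the shifts attached to this $L$, and define

$$e_t(a,b)\equiv[\mathbb 1(\xi_t=a)-p_t^L(a)]\mathbb 1(\zeta_t=b).$$

Then $\|e_t\|^2\le2$, and $\hat\mu_{k,m}-\tilde\mu_m=m^{-1}\sum_te_t$.

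The vector $e_t$ is a function of $(X_{t-j})_{j\in F^0}$. If $d=t_l-t_i$ with $i<l$, then (B2) shows that $e_{t-d}$ is a function of $X_{t-S_{L'}}$. So is $\zeta_t$. Conditioning on $X_{t-S_{L'}}$ gives

$$|E\langle e_t,e_{t-d}\rangle|\le\sqrt2\,E\|p^{L'}_t-p^L_t\|\le(2/r)^{1/2}.$$

Hence $E\|r^{-1}\sum_ie_{t+t_i}\|^2\le2/r+(2/r)^{1/2}$. Shifting the dates by $t_i$ changes $m^{-1}\sum_te_t$ by at most $3t_i/m$ in norm, and $t_i\le L_r$. It follows that

$$E\|\hat\mu_{k,m}-\tilde\mu_m\|\le\bigl[2/r+(2/r)^{1/2}\bigr]^{1/2}+3L_r/m.$$

Choose $r$ and then $m_0$ so that each term is at most $\delta/2$. *Q.E.D.*

PROOF OF LEMMA A.5: The variables $Y_0$ and $U_0$ are components of $X_0$ and $X_{-j}$, respectively, so (F1) gives the lower bound. The past $(X_t)_{t<0}$ involves neither $U_j$ nor the randomization used to draw $Y_0$. It is therefore conditionally independent of $X_0$ given $(U_0,\theta_0)$. By (F1), $\mathcal J_f(S)\le D((Y_0,U_j);(U_0,\theta_0))$. Since $U_j$ is independent of $(Y_0,U_0,\theta_0)$, it can be dropped. *Q.E.D.*

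PROOF OF LEMMA A.6: Suppose first that $f(0)=\infty$. Take an integer $r\ge4A$, and let $\theta$ be uniform on $\{1,\dots,r\}$. Put $Z=(Z',Z'')$. With probability $1/2$ let $Z'=\theta$, and otherwise draw $Z'$ uniformly from $\{1,\dots,r\}$. If $Z'\ne\theta$, let $Z''$ be a fair coin. If $Z'=\theta$, let $Z''$ equal $\mathbb 1(U\le1/2)$, reversed with probability $\tau<1/(r+1)$.

Given $\theta$, the density of $(Z,U)$ relative to the product of its marginals equals $2\tau$ on a set of product measure at least $1/4$. So $D(Z;U)\ge f(2\tau)/4$ conditionally on every $\theta$. Unconditionally, $Z$ is uniform. The density of $(Z,(U,\theta))$ equals $(r+1)\tau$ on a set of product measure $1/(2r)$, and lies in $[1/2,r+1]$ elsewhere. Hence

$$D(Z;(U,\theta))\le f(2\tau)/(2r)+f(1/2)+f(r+1).$$

For small $\tau>0$, $c=f(2\tau)/r$ has the required properties.

Now suppose that (C1) holds and (C2) fails, so that $\varphi$ is unbounded. Take $u$ with $\varphi(u)\ge1$ and $\eta u\ge1$. Put $M=\lfloor\eta u\rfloor$ and $\delta=\eta/[2\varphi(u)]$. Let $\theta$ be Bernoulli with mean $\eta$. If $\theta=1$, draw $Z$ uniformly from $\{1,\dots,M\}$. If $\theta=0$, put $Z=\lceil MU/\delta\rceil$ when $U\le\delta$, and $Z=0$ otherwise.

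Given $\theta=0$, the density of $(Z,U)$ equals $M/\delta\ge f(u)$ on an event of joint probability $\delta$. So, conditionally on $\theta=0$,

$$D(Z;U)\ge\delta\varphi(f(u))=\frac\eta2\cdot\frac{\varphi(f(u))}{\varphi(u)}.\tag{B3}$$

Unconditionally, $\rho\equiv P(Z\ne0)$ lies in $[\eta,1/2]$. The density of $(Z,(U,\theta))$ equals $M/\rho\in[1,u]$ on the event $\{\theta=0,\,U\le\delta,\,Z=\lceil MU/\delta\rceil\}$. This event has joint probability at most $\delta$, so it contributes at most $\delta\varphi(u)\le1$. Elsewhere the density is $0$, $1/(1-\rho)$, or $1/\rho$, each at most $1/\eta$. Thus $c=1+f(0)+f(1/\eta)$ is an upper bound that does not depend on $u$. Because (C2) fails, the right side of (B3) exceeds $Ac$ for suitable $u$. *Q.E.D.*

PROOF OF LEMMA A.7: Write $A_m=\hat\mu_{k,m}$. Let $A'_m$ and $A''_m$ be the same table computed from the series shifted forward by $m$ and by $m+2k$ dates, respectively. Since $A_{2m}=(A_m+A'_m)/2$, stationarity gives

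$$E\|A_m-A'_m\|^2=4\bigl(E\|A_m\|^2-E\|A_{2m}\|^2\bigr).$$

Sum this over $m=2^i\lceil\sqrt n\rceil\le n-k$. The sum telescopes and is at most 4. For large $n$ it has at least $(\log_2n)/4$ terms. So some such $m$ has $E\|A_m-A_m'\|^2\le16/\log_2n$. Moreover, $\|A'_m-A''_m\|_1\le4k/m$. The number of cells is fixed, so $E\|A_m-A''_m\|_1\le h/k$ once $n\ge N(S,k,h)$.

Partition Euclidean space into cubes of side $h$, with the grid translated uniformly at random. Two points $z$ and $z'$ fall in different cubes with probability at most $\|z-z'\|_1/h$. Hence, for some fixed grid, $A_m$ and $A''_m$ fall in different cubes with probability at most $1/k$.

These two tables have the same law and depend on observations more than $k$ dates apart. For any union $Q$ of cubes, $q\equiv P(A_m\in Q)$ therefore satisfies

$$q(1-q)\le P(A_m\in Q,\ A''_m\notin Q)+\alpha(k)\le\eta<2/9.$$

So no union of cubes has probability in $[1/3,2/3]$. Adding cubes one at a time shows that a single cube $Q$ has $q>2/3$. For this cube, $1-q\le3\eta/2$.

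Put $\nu\equiv E(A_m|A_m\in Q)$. This table lies in the closure of $Q$, so it is within $h$ of $A_m$ in $\|\cdot\|_\infty$ on the event $A_m\in Q$. Finally, $q\nu\le EA_m=\mu_k$ in every cell. *Q.E.D.*

## REFERENCES

ADAMS, T. M., AND A. B. NOBEL (1998): "On Density Estimation from Ergodic Processes," *The Annals of Probability*, 26, 794–804.

ALGOET, P. (1994): "The Strong Law of Large Numbers for Sequential Decisions under Uncertainty," *IEEE Transactions on Information Theory*, 40, 609–633.

BANERJEE, A., X. GUO, AND H. WANG (2005): "On the Optimality of Conditional Expectation as a Bregman Predictor," *IEEE Transactions on Information Theory*, 51, 2664–2669.

BRADLEY, R. C. (2005): "Basic Properties of Strong Mixing Conditions. A Survey and Some Open Questions," *Probability Surveys*, 2, 107–144.

CRESSIE, N., AND T. R. C. READ (1984): "Multinomial Goodness-of-Fit Tests," *Journal of the Royal Statistical Society*, Ser. B, 46, 440–464.

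DĘBOWSKI, Ł. (2022): "Universal Densities Exist for Every Finite Reference Measure," arXiv:2209.11981.

FERNANDES, M., AND B. NÉRI (2010): "Nonparametric Entropy-Based Tests of Independence Between Stochastic Processes," *Econometric Reviews*, 29, 276–306.

FURSTENBERG, H. (1981): *Recurrence in Ergodic Theory and Combinatorial Number Theory*. Princeton: Princeton University Press.

GRANGER, C. W. J., AND J. L. LIN (1994): "Using the Mutual Information Coefficient to Identify Lags in Nonlinear Models," *Journal of Time Series Analysis*, 15, 371–384.

GRANGER, C. W. J., E. MAASOUMI, AND J. RACINE (2004): "A Dependence Metric for Possibly Nonlinear Processes," *Journal of Time Series Analysis*, 25, 649–669.

GYÖRFI, L., AND G. LUGOSI (2002): "Strategies for Sequential Prediction of Stationary Time Series," in *Modeling Uncertainty*, ed. by M. Dror, P. L'Ecuyer, and F. Szidarovszky. Boston: Kluwer, 225–248.

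HONG, Y., AND H. WHITE (2005): "Asymptotic Distribution Theory for Nonparametric Entropy Measures of Serial Dependence," *Econometrica*, 73, 837–901.

JIAO, J., T. A. COURTADE, A. NO, K. VENKAT, AND T. WEISSMAN (2014): "Information Measures: The Curious Case of the Binary Alphabet," *IEEE Transactions on Information Theory*, 60, 7616–7626.

KHALEGHI, A., AND G. LUGOSI (2021): "Inferring the Mixing Properties of an Ergodic Process," arXiv:2106.07054.

LIESE, F., AND I. VAJDA (2006): "On Divergences and Informations in Statistics and Information Theory," *IEEE Transactions on Information Theory*, 52, 4394–4412.

MORVAI, G., AND B. WEISS (2011): "Testing Stationary Processes for Independence," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 47, 1219–1225.

NOBEL, A. B. (1999): "Limits to Classification and Regression Estimation from Ergodic Processes," *The Annals of Statistics*, 27, 262–273.

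ORNSTEIN, D., AND B. WEISS (2007): "Entropy Is the Only Finitely Observable Invariant," *Journal of Modern Dynamics*, 1, 93–105.

ROBINSON, P. M. (1991): "Consistent Nonparametric Entropy-Based Testing," *Review of Economic Studies*, 58, 437–453.

RYABKO, B., AND J. ASTOLA (2006): "Universal Codes as a Basis for Nonparametric Testing of Serial Independence for Time Series," *Journal of Statistical Planning and Inference*, 136, 4119–4128.

SKAUG, H. J., AND D. TJØSTHEIM (1996): "Measures of Distance Between Densities with Application to Testing for Serial Independence," in *Time Series Analysis in Memory of E. J. Hannan*, ed. by P. Robinson and M. Rosenblatt. New York: Springer-Verlag, 363–377.

TAO, T. (2006): "Szemerédi's Regularity Lemma Revisited," *Contributions to Discrete Mathematics*, 1, 8–28.

YAO, S. (2026): "Independence Is Not Always Consistently Testable," arXiv:2608.07860.

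YOUNG, A. L., AND D. B. DUNSON (2019): "Consistent Entropy Estimation for Stationary Time Series," arXiv:1904.05850.
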